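# ON THE OPTIMUM MULTISTEP SOR-LIKE METHODS FOR SADDLE POINT PROBLEMS WITH TWO SPECTRAL INTERVALS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study $k$-step SOR-like methods with constant scalar parameters when the eigenvalues of the preconditioned Schur complement lie in two disjoint real intervals. A lower bound for the worst-case convergence factor is proved for every $k$. It is attained for every even $k$ if the intervals lie on the same side of the origin, and for every odd $k\ge3$ if they lie on opposite sides. In these cases the optimum characteristic equation is unique up to complex conjugation and is given by a Zolotarev rational function. For positive eigenvalues that are not all equal, a real four-step method always has a smaller spectral radius than the optimum GSOR method. For eigenvalues of both signs with $1/\kappa\le|\mu|\le1$, complex parameters are necessary. The best two-step factor is then $1-\Theta(\kappa^{-2})$, an explicit three-step method has the factor $1-(\frac12+o(1))\kappa^{-1}$, and no number of steps improves the constant $\frac12$.

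*AMS Mathematics Subject Classification* : 65F10, 30C80, 41A20

*Key words and phrases* : Saddle point problems; SOR-like method; stationary multistep method; optimum parameters; Zolotarev function

## 1. Introduction

We consider the saddle point problem

$$\begin{pmatrix} A & B \\ B^T & 0 \end{pmatrix} \begin{pmatrix} x \\ y \end{pmatrix} = \begin{pmatrix} b \\ q \end{pmatrix}, \tag{1}$$

where $A\in R^{m\times m}$ is symmetric, $B\in R^{m\times n}$, and both $A$ and $S=B^TA^{-1}B$ are nonsingular. Such systems arise in constrained optimization, mixed finite element methods and least squares problems [4]. The SOR-like method of Golub, Wu and Yuan [10] solves one system with $A$ and one with a nonsingular preconditioner $Q$ in each step. Its convergence is governed by the eigenvalues $\mu$ of $Q^{-1}S$.

Many authors have tried to accelerate this method by adding parameters. For positive eigenvalues with ratio $\kappa=\mu_{\max}/\mu_{\min}$, the two-parameter GSOR method of Bai, Parlett and Wang [3] has the optimum factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Feng and Shao [8] introduced a family with more parameters, studied its convergence when all $\mu$ have one sign, and left the optimum parameters open. Several such families were later found to have the same optimum factor as GSOR [14, 17]. This leaves two questions: how much can further parameters gain, and what can they do when the eigenvalues have both signs? Both signs occur, for example, if $S$ is positive definite and $Q$ is symmetric and indefinite, or conversely.

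These questions belong to the theory of stationary $k$-step methods. When the complement of the spectral set is simply connected, conformal mapping identifies the best factor [7, 13, 19], and for one interval two steps suffice. For general sets and fixed $k$, parameters have been sought numerically [18]. Khargonekar and Tannenbaum [15] used the hyperbolic metric for the related gain margin problem, with no restriction on the order. Arjevani, Shalev-Shwartz and Shamir [2] proved the lower bound $(\kappa^{1/k}-1)/(\kappa^{1/k}+1)$, and observed that more than two steps can help for spectra concentrated near two points. For two intervals, the classical results concern variable or cyclic parameters [5, 9, 12]. To our knowledge, the best stationary method for two nondegenerate intervals was not known for any $k\ge3$.

In this paper the eigenvalues lie in

$$\Sigma=[\mu_1,\mu_2]\cup[\mu_3,\mu_4],\qquad \mu_1<\mu_2<\mu_3<\mu_4,\qquad 0\notin\Sigma. \tag{2}$$

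For every such set we find the best $k$-step method, for all even $k$ in the definite case and all odd $k\ge3$ in the indefinite case. For the other parity we obtain upper and lower bounds. It follows that each additional step strictly improves the optimum factor when complex parameters are allowed.

The main idea is geometric. The universal cover of the complement of $\Sigma$ is a strip, and we show that a $k$-step method is confined to a rectangle of height $k\pi$ in this strip. The proof uses condenser measures, as does Gonchar's estimate for the Zolotarev problem [11]. The extremal functions are Zolotarev's [1], up to Möbius transformations.

Section 2 defines the methods and proves the lower bound and its sharpness. It also treats the method of [8] for eigenvalues of both signs. Section 3 gives the optimum parameters in algebraic form in two cases, with numerical values.

## 2. The multistep SOR-like method

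Put $g^{(t)}=B^Tx^{(t)}-q$. For $k\ge2$, the $k$-step SOR-like method is

$$\begin{aligned}
&x^{(t+1)}=(1-\omega)x^{(t)}+\omega A^{-1}(b-By^{(t)}),\\
&\sum_{j=0}^{k-2}a_j\big(y^{(t+1-j)}-y^{(t-j)}\big)=Q^{-1}\sum_{j=0}^{k-1}c_j\,g^{(t+1-j)},
\end{aligned}\tag{3}$$

where $a_0=1$, $\omega\ne0$, and the parameters are real or complex constants. For every $k$, a step needs one solve with each of $A$ and $Q$, and one product with each of $B$ and $B^T$. The generalized SOR-like method of [8], with parameters $\omega,r,h,\alpha$, is the case

$$k=2,\qquad c_0=\frac{r}{\alpha r-h},\qquad c_1=\frac{\omega-r}{\alpha r-h}.$$

The GSOR method is the subcase $c_1=0$. Define

$$p(\lambda)=(\lambda-1)(\lambda-1+\omega)\sum_{j=0}^{k-2}a_j\lambda^{k-2-j},\qquad s(\lambda)=\omega\sum_{j=0}^{k-1}c_j\lambda^{k-1-j}. \tag{4}$$

**Lemma 1.** *The nonzero eigenvalues of the iteration (3) are the nonzero roots of*

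$$(\lambda-1+\omega)^{m-n}\prod_\mu\big(p(\lambda)+\mu s(\lambda)\big),$$

*where $\mu$ runs through the eigenvalues of $Q^{-1}S$.*

*Proof.* Let $a(\lambda)$ and $c(\lambda)$ be the two sums in (4). For $\lambda\ne0$, the homogeneous recurrence has a nonzero solution $\lambda^t(x,y)$ exactly when

$$\begin{pmatrix}(\lambda-1+\omega)I_m&\omega A^{-1}B\\-c(\lambda)Q^{-1}B^T&(\lambda-1)a(\lambda)I_n\end{pmatrix}$$

is singular. By block elimination, its determinant is $(\lambda-1+\omega)^{m-n}\det(p(\lambda)I_n+s(\lambda)Q^{-1}S)$. □

We call $\chi_\mu=p+\mu s$ a *$k$-step pencil* whenever $p$ is a monic complex polynomial of degree $k$, $p(1)=0$, and $\deg s<k$. Set

$$\rho(p,s)=\max\{|\lambda|:\ \chi_\mu(\lambda)=0\text{ for some }\mu\in\Sigma\},\qquad \rho_k=\inf\rho(p,s),$$

where the infimum is over all $k$-step pencils. By Lemma 1, $\rho_k$ is a lower bound for the worst spectral radius of any method (3) over the problems with eigenvalues in $\Sigma$. It also bounds every stationary recurrence

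$$y^{(t+1)}=\sum_{j=0}^{k-1}\Big(d_jy^{(t-j)}+e_jQ^{-1}(\hat b-Sy^{(t-j)})\Big),\qquad \sum_jd_j=1,$$

for the Schur complement equation $Sy=\hat b$, since its characteristic polynomial is such a pencil.

After changing the sign of $Q$ if necessary, there are two cases. We put $\sigma=0$ in the *definite case* $\mu_1>0$, and $\sigma=1$ in the *indefinite case* $\mu_2<0<\mu_3$.

We next describe the covering of $\Omega=\widehat{\mathbb C}\setminus\Sigma$. Let $\Delta(\mu)=\prod_{j=1}^4(\mu-\mu_j)$, and choose $\sqrt\Delta\sim\mu^2$ at infinity. Define

$$C=\pi\Big/\int_{\mu_1}^{\mu_2}\frac{d\xi}{\sqrt{|\Delta|}},\qquad W=C\int_{\mu_2}^{\mu_3}\frac{d\xi}{\sqrt{|\Delta|}},$$

$$u_\infty=C\int_{-\infty}^{\mu_1}\frac{d\xi}{\sqrt{|\Delta|}},\qquad u_0=C\left|\int_{\mu_{1+\sigma}}^{0}\frac{d\xi}{\sqrt{|\Delta|}}\right|.$$

The Schwarz–Christoffel integral $F(\mu)=-C\int_{\mu_1}^\mu d\xi/\sqrt{\Delta(\xi)}$ maps the upper half-plane onto the rectangle $0<\operatorname{Re}w<W$, $-\pi<\operatorname{Im}w<0$. Its inverse extends by reflection to an elliptic function $\Phi$ with the following classical properties [1].

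* $\Phi$ is real or infinite on the lines $\operatorname{Re}w\in W\mathbb Z$ and $\operatorname{Im}w\in\pi\mathbb Z$. Its critical points are the intersections of these lines.
* $\Phi$ maps each *cell* $\{0<\operatorname{Re}w<W,\ l\pi<\operatorname{Im}w<(l+1)\pi\}$ conformally onto the upper or lower half-plane. The edge at height $l\pi$ goes to $(\mu_2,\mu_3)$ for odd $l$, and to $\widehat{\mathbb R}\setminus[\mu_1,\mu_4]$ for even $l$.
* $\Phi$ is a universal covering of $\Omega$ by the strip $0<\operatorname{Re}w<W$, with period $2\pi i$.

In the strip, the poles and zeros of $\Phi$ are the translates by $2\pi i\mathbb Z$ of

$$w_\infty=u_\infty\qquad\text{and}\qquad w_0=u_0+i\sigma\pi,$$

respectively. Cauchy's formula gives

$$F'(\mu)=\int\frac{d\nu_1(\xi)}{\mu-\xi}-\int\frac{d\nu_2(\eta)}{\mu-\eta}, \tag{5}$$

where $\nu_1$ and $\nu_2$ have the density $C/(\pi\sqrt{|\Delta|})$ on $[\mu_1,\mu_2]$ and $[\mu_3,\mu_4]$. The first is a probability measure by the choice of $C$. So is the second, because $F'(\mu)=O(\mu^{-2})$.

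Let $G_D(w,w')$ be the Green function of a domain $D$, with singularity $-\log|w-w'|$. For $k\ge2$ put

$$\Pi_k=\Big\{0<\operatorname{Re}w<W,\ \Big|\operatorname{Im}w-\frac{\sigma\pi}2\Big|<\frac{k\pi}2\Big\},\qquad \rho_k^*=\exp\big(-G_{\Pi_k}(w_0,w_\infty)\big).$$

With $\varepsilon=e^{-\pi^2/W}$, $\theta_0=\pi u_0/W$ and $\theta_\infty=\pi u_\infty/W$, separation of variables yields

$$\log\frac1{\rho_k^*}=2\sum_{j=1}^\infty\frac{\varepsilon^{j\sigma}\,(1-\varepsilon^{j(k-\sigma)})^2}{j\,(1-\varepsilon^{2jk})}\,\sin j\theta_0\,\sin j\theta_\infty. \tag{6}$$

Write $D_\rho=\{|\lambda|>\rho\}\cup\{\infty\}$, so that $G_{D_\rho}(1,\infty)=\log(1/\rho)$ for $0<\rho<1$. The number of steps enters through the next lemma.

**Lemma 2.** *Suppose that $0<\rho<1$ and that a $k$-step pencil satisfies $\rho(p,s)\le\rho$. Then there is a holomorphic function $f$ on $D_\rho$ such that*

$$\Phi\circ f=-p/s,\qquad f(\infty)=w_\infty,\qquad f(1)=u_0+il\pi\quad\text{with } l\equiv\sigma\pmod 2.$$

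*Moreover, for some real $v$, the image of $f$ lies in the rectangle*

$$\{0<\operatorname{Re}w<W,\ v<\operatorname{Im}w<v+k\pi\}.$$

*Proof.* A common zero of $p$ and $s$ is a root of every $\chi_\mu$, so there is none in $D_\rho$. In particular $s(1)\ne0$. Hence $\varphi=-p/s$ maps $D_\rho$ into $\Omega$, with $\varphi(1)=0$ and $\varphi(\infty)=\infty$. Since $D_\rho$ is simply connected, $\varphi$ has a lift $f$ to the strip with $f(\infty)=w_\infty$. The point $f(1)$ is a zero of $\Phi$, so it has the stated form.

Take $\xi\in[\mu_1,\mu_2]$ and $\eta\in[\mu_3,\mu_4]$. Then

$$\frac{\varphi(\lambda)-\xi}{\varphi(\lambda)-\eta}=\frac{\chi_\xi(\lambda)}{\chi_\eta(\lambda)}=\prod_{j=1}^k\frac{\lambda-\lambda_j}{\lambda-\lambda_j'},\qquad |\lambda_j|,\ |\lambda_j'|\le\rho. \tag{7}$$

Each nonconstant factor is a Möbius map that omits $0$ and $\infty$ in $D_\rho$. Its image is therefore a disc or a half-plane not containing $0$, on which the argument varies by at most $\pi$. Let $L_{\xi,\eta}$ be the logarithm of (7) in $D_\rho$ that vanishes at infinity. It follows that

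$$|\operatorname{Im}L_{\xi,\eta}(\lambda)-\operatorname{Im}L_{\xi,\eta}(\lambda')|\le k\pi\qquad(\lambda,\lambda'\in D_\rho).$$

Next,

$$f(\lambda)=u_\infty+\iint L_{\xi,\eta}(\lambda)\,d\nu_1(\xi)\,d\nu_2(\eta),$$

because the two sides have the same derivative by (5) and agree at infinity. Since $\nu_1$ and $\nu_2$ are probability measures, $\operatorname{Im}f$ also varies by at most $k\pi$. Finally, $f$ is not constant, so its image is open. □

The position of the rectangle is unknown. The following lemma shows that the centered position is the most favorable one, even though $u_0\ne u_\infty$ in general.

**Lemma 3.** *Suppose that $k\ge2$, $l\equiv\sigma\pmod 2$, and the rectangle $\Pi=\{0<\operatorname{Re}w<W,\ v<\operatorname{Im}w<v+k\pi\}$ contains $w_\infty$ and $u_0+il\pi$. Then*

$$G_\Pi(u_0+il\pi,w_\infty)\le G_{\Pi_k}(w_0,w_\infty).$$

*Equality holds exactly when $|l|=\sigma$ and $v=(l-k)\pi/2$.*

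*Proof.* Put $L=k\pi$, and let $v_1=l\pi-v$ and $v_2=-v$ be the heights of the two points above the lower side. Let $K_L$ be the Dirichlet heat kernel of $(0,L)$. The heat kernel of a rectangle is a product, so

$$G_\Pi(u_0+il\pi,w_\infty)=2\pi\int_0^\infty K_W(t;u_0,u_\infty)\,K_L(t;v_1,v_2)\,dt.$$

The first factor is positive and does not depend on $l$ or $v$. The sine expansion of the second gives

$$2L\,K_L(t;v_1,v_2)=\Theta(v_1-v_2)-\Theta(v_1+v_2).$$

Here, with $z=e^{-\pi^2t/L^2}$, Jacobi's triple product reads

$$\Theta(\xi)=\sum_{j\in\mathbb Z}z^{j^2}e^{ij\pi\xi/L}=\prod_{j\ge1}(1-z^{2j})\Big(1+2z^{2j-1}\cos\frac{\pi\xi}L+z^{4j-2}\Big).$$

Thus $\Theta(\xi)$ is a strictly increasing function of $\cos(\pi\xi/L)$. We have $\sigma\pi\le|v_1-v_2|<L$ and $0<v_1+v_2<2L$. Hence, for every $t$, the kernel $K_L$ is largest exactly when $|v_1-v_2|=\sigma\pi$ and $v_1+v_2=L$. These are the stated conditions, and they hold for $w_0,w_\infty$ in $\Pi_k$. □

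**Theorem 1.** *Let $\Sigma$ be as in (2) and let $k\ge2$. Then every $k$-step pencil, real or complex, satisfies $\rho(p,s)\ge\rho_k^*$.*

*Proof.* We may assume that $\rho(p,s)<1$. Take any positive $\rho\in[\rho(p,s),1)$, and let $f$ and its rectangle $\Pi$ be given by Lemma 2. The Schwarz–Pick lemma and Lemma 3 give

$$\log\frac1\rho=G_{D_\rho}(1,\infty)\le G_\Pi(f(1),f(\infty))\le\log\frac1{\rho_k^*}. \tag{8}$$

Hence $\rho\ge\rho_k^*$. □

We now construct methods from rectangles.

**Lemma 4.** *Let $\Pi$ be an open rectangle made up of $k$ consecutive cells and the edges between them, and suppose that it contains $w_0$ and $w_\infty$. Put $\rho=\exp(-G_\Pi(w_0,w_\infty))$. Let $\psi:D_\rho\to\Pi$ be the conformal map with $\psi(\infty)=w_\infty$ and $\psi(1)=w_0$.*

*Then $\Phi\circ\psi=-p/s$ for a $k$-step method (3) with $\omega=1-\rho^2$. For every $\mu\in\Sigma$, all roots of $p+\mu s$ have modulus $\rho$.*

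*Proof.* The map $\psi$ exists by the choice of $\rho$, and it extends continuously to the boundary. On the circle $|\lambda|=\rho$, the function $\varphi=\Phi\circ\psi$ is real or infinite. It therefore extends to a rational function by

$$\varphi(\rho^2/\bar\lambda)=\overline{\varphi(\lambda)}. \tag{9}$$

Each cell contains exactly one point where $\Phi$ equals $i$ or $-i$, and $\Phi'\neq0$ there. By (9), $\varphi$ takes the value $i$ exactly $k$ times, so its degree is $k$. Its pole at infinity is simple. Thus $\varphi=-p/s$ with $p,s$ coprime, $p$ monic of degree $k$, and $\deg s=k-1$.

We have $p(1)=0$, and (9) gives $p(\rho^2)=0$. Hence $p$ and $s$ have the form (4) with $\omega=1-\rho^2$. Finally, $\varphi$ omits $\Sigma$ in $D_\rho$, and by (9) also in $|\lambda|<\rho$. □

**Theorem 2.** *Let $\Sigma$ be as in (2). Suppose that $k\ge2$ is even in the definite case and odd in the indefinite case. Then*

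$$\rho_k=\rho_k^*.$$

*The method of Lemma 4 with $\Pi=\Pi_k$ has spectral radius $\rho_k^*$ for every problem with eigenvalues in $\Sigma$. Its pencil and the complex conjugate pencil are the only optimum $k$-step pencils. In the definite case its parameters are real.*

*Proof.* The horizontal sides of $\Pi_k$ have the heights $(\sigma\pm k)\pi/2\in\pi\mathbb Z$, so Lemma 4 applies. The additional eigenvalue in Lemma 1 is $1-\omega=(\rho_k^*)^2$. The spectral radius is therefore $\rho_k^*$, which is optimal by Theorem 1.

Suppose that $\rho(p,s)=\rho_k^*$. Then both inequalities in (8) are equalities for $\rho=\rho_k^*$. The first forces $f$ to be a conformal map onto $\Pi$. The second forces $l=\pm\sigma$ and $v=(l-k)\pi/2$. Hence either $f(\lambda)$ or $\overline{f(\bar\lambda)}$ equals $\psi(\lambda)$. This determines $-p/s$ up to conjugation. Since this function has degree $k$, it also determines $p$ and $s$.

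If $\sigma=0$, then $\Pi_k$, $w_0$ and $w_\infty$ are invariant under conjugation. Hence $\psi(\bar\lambda)=\overline{\psi(\lambda)}$, and the pencil is real. □

**Corollary 1.** *For every $\Sigma$ in (2), with complex parameters allowed, $\rho_2>\rho_3>\rho_4>\cdots$ and*

$$\rho_\infty:=\lim_{k\to\infty}\rho_k=\left|\frac{1-\varepsilon^\sigma e^{i(\theta_0-\theta_\infty)}}{1-\varepsilon^\sigma e^{i(\theta_0+\theta_\infty)}}\right|. \tag{10}$$

*If $k\ge3$ has the parity not covered by Theorem 2, then $\rho_k^*\le\rho_k<\rho_{k-1}^*$.*

*Proof.* The Green function increases strictly when the rectangle is enlarged, so $\rho_k^*$ decreases strictly. For the last assertion, add one cell to $\Pi_{k-1}$ and apply Lemma 4. Together with Theorems 1 and 2, this proves the monotonicity.

The rectangles $\Pi_k$ exhaust the strip. The map $w\mapsto e^{i\pi w/W}$ takes the strip onto the upper half-plane and takes $w_0,w_\infty$ to $\varepsilon^\sigma e^{i\theta_0},e^{i\theta_\infty}$. This gives (10). □

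**Corollary 2.** *Suppose that the eigenvalues of $Q^{-1}S$ are positive and $\kappa=\mu_{\max}/\mu_{\min}>1$. Then every two-step method (3) has spectral radius at least $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, while some four-step method with real parameters has a strictly smaller one.*

*Proof.* If a two-step method has spectral radius $\rho<1$, then

$$(1-\rho)^2\le|\chi_\mu(1)|=\mu|s(1)|\le(1+\rho)^2$$

for every eigenvalue $\mu$. This gives the first assertion, as in [2].

The spectrum is finite, so it lies in a set (2) with $\mu_1=\mu_{\min}$ and $\mu_4=\mu_{\max}$. Since $\Phi$ maps $\Pi_2$ conformally onto $\widehat{\mathbb C}\setminus[\mu_1,\mu_4]$, we have $\rho_2^*=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Now use $\rho_4^*<\rho_2^*$ and Theorem 2. □

We compare these factors with the optimum factor of polynomial methods with variable parameters. It is classical [6] that

$$\rho_{\rm pol}:=\lim_{t\to\infty}\Big(\min_{\deg P\le t,\ P(0)=1}\ \max_\Sigma|P|\Big)^{1/t}=\exp(-G_\Omega(0,\infty)).$$

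**Corollary 3.** *In the indefinite case, no real pencil satisfies $\rho(p,s)<1$. Moreover,*

$$\frac{\log\rho_k}{\log\rho_{\rm pol}}<\frac12\quad(k\ge2),\qquad\text{and}\qquad\frac{\log\rho_3}{\log\rho_{\rm pol}}\to\frac12$$

*as $(\mu_3-\mu_2)/\min\{\mu_2-\mu_1,\ \mu_4-\mu_3\}\to0$.*

*Proof.* A real monic polynomial with all roots in the open unit disc is positive at $1$. But $\chi_\mu(1)=\mu s(1)$ cannot be positive for both signs of $\mu$.

The Green function of the strip at $u_0+il\pi$ and $w_\infty$ is $\Gamma(\varepsilon^{|l|})$, where

$$\Gamma(z)=2\sum_{j\ge1}\frac{z^j}j\sin j\theta_0\sin j\theta_\infty>0.$$

Summing over the preimages of $0$ gives $G_\Omega(0,\infty)=2\Gamma(\varepsilon)+2\Gamma(\varepsilon^3)+\cdots$. Since $\log(1/\rho_k)<\log(1/\rho_\infty)=\Gamma(\varepsilon)$, the inequality follows.

The number $W$ is the logarithmic modulus of the ring $\Omega$, and it decreases when $\Sigma$ is enlarged. For $\Sigma=\{1/\kappa\le|\mu|\le1\}$ we have $W=2\pi K/K'$, where $K,K'$ are the complete elliptic integrals of modulus $1/\kappa$. Hence $W\to0$ and $\varepsilon\to0$ in the stated limit. Using $|\sin j\theta|\le j\sin\theta$ in (6) and in $\Gamma$, we obtain

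$$\log\frac1{\rho_3}=2\varepsilon\sin\theta_0\sin\theta_\infty\,(1+O(\varepsilon)),\qquad \log\frac1{\rho_{\rm pol}}=4\varepsilon\sin\theta_0\sin\theta_\infty\,(1+O(\varepsilon)),$$

with absolute constants. □

Thus, when the gap is small, three steps give almost all the speed available to stationary methods. We now show that two steps, and in particular the method of [8], can be much slower.

**Theorem 3.** *In the indefinite case, every two-step pencil with $\rho=\rho(p,s)<1$ satisfies $s(0)\ne0$ and*

$$\frac{1-\rho}{1+\rho}\le\frac\delta4,\qquad \delta=\frac{\mu_2\mu_3}{\mu_1\mu_4}. \tag{11}$$

*In particular, GSOR cannot converge on all of $\Sigma$, even with complex parameters.*

*On the other hand, put $M=\max_\Sigma|\mu|$ and $\kappa=M/\min_\Sigma|\mu|$. The method of [8] with $\omega=1$, $r=2$, $\alpha=0$, $h=2iM$ has spectral radius at most $1-1/(8\kappa^2)$.*

*Proof.* Take $R\in(1,1/\rho)$ and write

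$$R^2\chi_\mu(z/R)=z^2-Xz+Y,\qquad X=R+\beta+X_1\mu,\quad Y=R\beta+Y_1\mu.$$

At $\mu=0$ the roots are $R$ and $\beta$. Excluding at most one value of $R$, we may assume $|\beta|\ne1$. For real $\mu$, the functions

$$E=X-\bar XY,\qquad H=1-|Y|^2,\qquad \tilde E=X^2-4Y,\qquad \tilde H=2+2|Y|^2-|X|^2$$

are polynomials of degree at most two. A subscript $j$ will denote the coefficient of $\mu^j$. In terms of the roots $z_1,z_2$ and $n_j=1-|z_j|^2$, direct expansion gives

$$\begin{gathered}E=z_1n_2+z_2n_1,\qquad H^2-|E|^2=n_1n_2|1-z_1\bar z_2|^2,\\ \tilde H-|\tilde E|=2n_1n_2,\qquad \tilde H+|\tilde E|=2|1-z_1\bar z_2|^2.\end{gathered}\tag{12}$$

Hence $|E|<H$ and $|\tilde E|<\tilde H$ on $\Sigma$.

For a quadratic $P$ and $\xi<0<\eta$, the convex combination $(\eta P(\xi)-\xi P(\eta))/(\eta-\xi)$ equals $P_0+|\xi\eta|P_2$. Applying this to $(\mu_2,\mu_3)$ and $(\mu_1,\mu_4)$, we get

$$|E_0|-H_0<|\mu_2\mu_3|\,(|E_2|+H_2),\qquad |\mu_1\mu_4|\,(|E_2|-H_2)<|E_0|+H_0. \tag{13}$$

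The same inequalities hold for $\tilde E,\tilde H$. The leading coefficients are

$$E_2=-\bar X_1Y_1,\qquad H_2=-|Y_1|^2,\qquad \tilde E_2=X_1^2,\qquad \tilde H_2=2|Y_1|^2-|X_1|^2.$$

The second inequality in (13) shows that $|E_0|+H_0>0$. If $|\beta|>1$, then $H_0<0$ and $H_0^2>|E_0|^2$ by (12), a contradiction. Thus

$$N:=(R^2-1)(1-|\beta|^2)>0,\qquad |E_0|^2-H_0^2=N|1-R\beta|^2\ge0.$$

The first inequality in (13) now gives $|Y_1|(|X_1|-|Y_1|)>0$. So $\gamma=|Y_1/X_1|$ lies in $(0,1)$, and $s(0)\ne0$.

Multiplying the two inequalities (13), first for $E,H$ and then for $\tilde E,\tilde H$, we obtain

$$N|1-R\beta|^2(1+\gamma)\le\delta(1-\gamma)(|E_0|+H_0)^2,\qquad N(1-\gamma^2)\le\delta\gamma^2|1-R\beta|^2.$$

Elimination of $|1-R\beta|^2$ gives

$$N\le\frac{\delta\gamma}{1+\gamma}(|E_0|+H_0)\le\frac\delta2(|E_0|+H_0).$$

By (12),

$$\begin{aligned}|E_0|+H_0&\le R(1-|\beta|^2)+|\beta|(R^2-1)+1-R^2|\beta|^2\\&=(R+1)(1-|\beta|)(1+R|\beta|)\le\tfrac12(R+1)^2(1-|\beta|^2).\end{aligned}$$

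Therefore $(R-1)/(R+1)\le\delta/4$. Letting $R\to1/\rho$ proves (11).

For the given parameters put $\xi=\mu/M$. Then $\chi_\mu=\lambda^2-(1-i\xi)\lambda-i\xi/2$, and its roots satisfy

$$|\lambda|^2=\tfrac12\big(1\pm\sqrt{1-\xi^2}\big)\le1-\xi^2/4.$$

Since $|\xi|\ge1/\kappa$, the last assertion follows. □

The parameters in Theorem 3 amount to Popov's iteration [20] after the spectrum is rotated by $i$. Complex momentum has also been used for games [16].

## 3. Explicit parameters and numerical examples

In this section we remove the elliptic functions from the optimum parameters in two cases. The tables contain evaluations of the formulas, not measured iteration counts.

Our first example is the **four-step method for an arbitrary definite $\Sigma$**. Put

$$\zeta_1=\sqrt{\frac{\mu_2-\mu_1}{\mu_3-\mu_1}},\qquad \zeta_0=\sqrt{\frac{\mu_2}{\mu_3}},\qquad \zeta_4=\sqrt{\frac{\mu_4-\mu_2}{\mu_4-\mu_3}},$$

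so that $\zeta_1<\zeta_0<1<\zeta_4$. The function $(\Phi-\mu_2)/(\Phi-\mu_3)$ maps each of the upper and lower halves of $\Pi_4$ conformally onto $\mathbb C\setminus[0,\infty)$. It maps their common edge onto $(\zeta_1^2,\zeta_4^2)$. Hence its square root $\zeta$, taken positive on that edge, maps $\Pi_4$ conformally onto

$$\mathbb C\setminus\big((-\infty,\zeta_1]\cup[\zeta_4,\infty)\big),$$

with $\zeta(w_0)=\zeta_0$ and $\zeta(w_\infty)=1$. Mapping this slit plane onto $D_\rho$, we find from Theorem 2 that

$$\rho=\rho_4=\frac{\sqrt{\kappa_4}-1}{\sqrt{\kappa_4}+1},\qquad \kappa_4=\frac{(1-\zeta_1)(\zeta_4-\zeta_0)}{(\zeta_0-\zeta_1)(\zeta_4-1)}. \tag{14}$$

The optimum pencil is given by

$$-\frac{p(\lambda)}{s(\lambda)}=\frac{\mu_3\zeta^2-\mu_2}{\zeta^2-1},\qquad \frac{\zeta-\zeta_1}{\zeta_4-\zeta}=\frac{1-\zeta_1}{\zeta_4-1}\Big(\frac{\lambda-\rho}{\lambda+\rho}\Big)^2.$$

The parameters are read off from (4) with $\omega=1-\rho^2$.

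For $\Sigma=[1/\kappa,2/\kappa]\cup[1/2,1]$, formula (14) gives $\kappa_4\sim(3+2\sqrt2)\sqrt\kappa$. The asymptotic number of steps per digit thus falls from order $\kappa^{1/2}$ for GSOR to order $\kappa^{1/4}$.

**Table 1.** Optimum factors for $\Sigma=[1/\kappa,2/\kappa]\cup[1/2,1]$.

| $\kappa$ | $\kappa_4$ | $\rho_2$ (GSOR) | $\rho_4$ | $\log\rho_4/\log\rho_2$ |
|---|---|---|---|---|
| $10^2$ | 45 | 0.8182 | 0.7405 | 1.5 |
| $10^4$ | 567 | 0.9802 | 0.9194 | 4.2 |
| $10^6$ | 5812 | 0.9980 | 0.9741 | 13.1 |

Our second example is the **three-step method for $\Sigma=\{\mu\in\mathbb R:\ \mu_3\le|\mu|\le\mu_4\}$**, with $\kappa=\mu_4/\mu_3$. Write $\rho=\rho_3$.

By symmetry $u_0=u_\infty=W/2$, and $\Phi$ is imaginary on the middle line of $\Pi_3$. Under $\psi^{-1}$ this line goes into the extended real axis, and the points $W/2+il\pi$ for $l=-1,0,1,2$ go to $-\rho,\infty,1,\rho$. By (9), $\varphi=\Phi\circ\psi$ therefore has the zeros $1,\rho^2,-\rho$ and the poles $\infty,0,\rho$. Hence it is a real multiple of

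$$Z=\frac{(\lambda-1)(\lambda-\rho^2)(\lambda+\rho)}{i(1+\rho)\sqrt{1-\rho^2}\,\lambda(\lambda-\rho)}=\frac{\zeta(\zeta^2+P)}{1+P\zeta^2},\qquad P=\frac{1+\rho}{1-\rho},\quad \zeta=\frac i{\sqrt P}\,\frac{\lambda+\rho}{\lambda-\rho}.$$

The critical points $0,W,i\pi,W+i\pi$ of $\Phi$ lie on the sides of $\Pi_3$, away from its corners. So $\pm\mu_3,\pm\mu_4$ are critical values of $\varphi$. The discriminant of $\zeta^3-PZ\zeta^2+P\zeta-Z$ shows that the critical values of $Z$ satisfy

$$Z^2+Z^{-2}-2=\frac{(P-3)^3(P+1)}{4P^3}.$$

Comparing the two sets gives $\varphi=\pm\sqrt{\mu_3\mu_4}\,Z$, and shows that $\rho$ is the unique root in $(\frac12,1)$ of

$$\frac{4(2\rho-1)^3}{(1-\rho)(1+\rho)^3}=\frac{(\kappa-1)^2}\kappa. \tag{15}$$

With $\omega=1-\rho^2$ and $\tau=(1+\rho)/\sqrt{\omega\mu_3\mu_4}$, an optimum three-step method is therefore

$$\begin{aligned}x^{(t+1)}&=(1-\omega)x^{(t)}+\omega A^{-1}(b-By^{(t)}),\\ y^{(t+1)}&=y^{(t)}-\rho\,(y^{(t)}-y^{(t-1)})+i\tau\,Q^{-1}\big(g^{(t+1)}-\rho\,g^{(t)}\big).\end{aligned}\tag{16}$$

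Equation (15), Corollary 3 and Theorem 3 give

$$1-\rho_3\sim1-\rho_\infty\sim\frac1{2\kappa}\quad(\kappa\to\infty),\qquad \frac1{8\kappa^2}\le1-\rho_2\le\frac1{2\kappa^2}.$$

**Table 2.** Convergence factors for $\Sigma=\{1/\kappa\le|\mu|\le1\}$.

| $\kappa$ | lower bound (11) for $\rho_2$ | $\rho_3$ | $\rho_\infty$ | $\rho_{\rm pol}$ |
|---|---|---|---|---|
| 2 | 0.88235 | 0.77090 | 0.76357 | 0.57735 |
| 10 | 0.99501 | 0.95116 | 0.95110 | 0.90453 |
| 100 | 0.99995 | 0.99501 | 0.99501 | 0.99005 |

For real data, each solve in (16) has two real right-hand sides. If the eigenvalues lie in $i\Sigma$ instead, replacing $i\tau$ by $\tau$ gives an optimum three-step method with real parameters.

In summary, further parameters accelerate the SOR-like method as soon as the spectral set has a gap, and (6) gives the exact gain for the values of $k$ in Theorem 2. These results concern spectral radii, constant parameters and exact solves. The exact value of $\rho_k$ for the other parity, and for more than two intervals, remains open.
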